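# The Complexity of Partially Observable Reinforcement Learning with Privileged Information, for Every Sensor

Claude

*Autonomous unpublished manuscript*

## Abstract

Access to latent states during training makes every tabular partially observable Markov decision process (POMDP) learnable from polynomially many episodes. Its computational cost has been bounded only under sufficient conditions, such as deterministic filters and observability. We determine this cost for *every* observation channel, or sensor. The *hiding number* $\kappa(W)$ of a sensor $W$ is the largest $m$ such that $m$ messages can be encoded by disjointly supported state distributions, each leaking at most $1/m$ nats through $W$. We give one oracle-free algorithm that learns a near-optimal policy under arbitrary dynamics, using polynomially many episodes and time $\exp(\kappa(W)\,\mathrm{polylog}\,n)$, where $n$ is the problem size. It needs the states only after each training episode ends. Conversely, under the non-uniform Exponential Time Hypothesis, every sensor requires time $\exp(\kappa(W)/\mathrm{polylog}\,\kappa(W))$, up to a polynomial factor, even when the model is known. It follows that decodability, a recently proposed sufficient condition for quasi-polynomial planning, is also necessary, although it can overestimate the true exponent quadratically. The main step is a structural theorem: if the sensor cannot hide many messages, the beliefs lie close to a small union of low-dimensional subspaces, whether or not the filter is stable.

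## 1 Introduction

Agents that act through limited sensors are often trained in simulators that expose the true state. Such *privileged information* underlies asymmetric actor-critic methods [7] and teacher-student learning [8]. Its statistical effect is well understood in tabular problems. Learning a POMDP can require exponentially many episodes [12, 13], but polynomially many suffice when the states are revealed in hindsight [5].

The computational picture is less complete. Planning in a known POMDP is already intractable [9], so some structure is needed. Cai, Liu, Oikonomou and Zhang [1] gave oracle-free algorithms with privileged information for two classes. They obtained polynomial time under a *deterministic filter* condition, and polynomial samples with quasi-polynomial time under *$\gamma$-observability*. Dobson, Jog and Shiu [4] have since extended quasi-polynomial planning to the larger class of *$\rho$-decodable* sensors.

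These results give sufficient conditions, and the accompanying lower bounds concern specially constructed sensors. They leave open a basic question:

> *Given a sensor, how much computation does it take to learn a near-optimal policy with privileged information, when the dynamics are arbitrary?*

**Contributions.** We answer this question for every sensor, up to polylogarithmic factors in the exponent. We introduce the hiding number $\kappa(W)$ and prove that it bounds the logarithm of the running time from below, under the non-uniform Exponential Time Hypothesis (Theorem 1). We then prove, unconditionally, that it bounds the log covering number of the beliefs from above (Theorem 2). Finally, we give a learner that uses polynomially many episodes and runs in time polynomial in this covering bound, without knowing the sensor or $\kappa$ (Theorem 4). It needs only hindsight feedback, a setting in which [1] left efficient exploration open. Our upper bound holds for a local version of $\kappa$ that equals $1$ under the deterministic filter condition, so one parameter covers both classes of [1]. Table 1 lists some consequences.

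| Class | Earlier exponent | This paper (learning, polynomial samples) |
|---|---|---|
| Any fixed sensor $W$ | at most $1/\rho(W)$, for planning [4] | $\kappa(W)$, with a matching lower bound |
| Sensors with $\rho(W)=\rho$ | at most $\rho^{-1}$, for planning [4] | between $\rho^{-1/2}$ and $\rho^{-1}$; both ends occur |
| $\gamma$-observable sensors | $\gamma^{-2}$ [2, 3, 4]; $\gamma^{-4}$ with polynomial samples [1] | at most $\gamma^{-1}$ |
| Random parity sensor, $S$ states | $S$ | $\sqrt S$, with a matching lower bound |
| Deterministic filter | polynomial time [1] | polynomial time, by the same algorithm |

*Table 1: The exponent is the logarithm of the running time, ignoring polylogarithmic factors. Lower bounds use Assumption 1.*

### 1.1 Related Work

**Planning under conditions on the sensor.** Burago, de Rougemont and Slissenko [10] treated deterministic sensors with small preimages. Golowich, Moitra and Rohatgi [2] obtained quasi-polynomial planning from observability [11] through filter stability. They also proved a lower bound with exponent $1/\gamma$, and asked about sensors with fewer observations than states. The closest work to ours is [4], which plans in time $n^{C\log n/\rho}$ whenever the state can be guessed from one observation with probability $\rho$. That argument waits for a correct guess, which takes about $1/\rho$ steps. Our structural theorem does not need any guess to be correct.

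**Learning with and without privileged information.** Sample-efficient learning under revealing conditions [13, 14] or hindsight observability [5] has mostly relied on intractable oracles. The algorithm of [3] avoids oracles for observable POMDPs, with quasi-polynomially many samples. Cai et al. [1] reduced the sample complexity using privileged information, and truncated the learned model to preserve its observability. Song et al. [6] compared distillation with frame stacking under perturbed block sensors. We work with a covering property that is stable under model error, so the estimated sensor need not satisfy any condition.

**Techniques we build on.** Covering numbers of reachable beliefs were used for planning by Hsu, Lee and Rong [15]. Our planner is real-time dynamic programming [16], with a Lipschitz upper envelope as in [18] and a telescoping analysis as in [17]. Exploration follows R-max [19]. The hiding number is modeled on wiretap coding [20]. Our hash combines Cauchy projections [21] with smooth localization in the spirit of higher-order Cheeger inequalities [22]. The hardness proof embeds the classical satisfiability reduction for unobserved systems [9] in a given sensor, using Dinur's PCP theorem [24].

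## 2 Preliminaries

### 2.1 Partially Observable RL with Privileged Information

**Model.** A POMDP $\mathcal P$ has horizon $H$ and state, action and observation sets $\mathcal S,\mathcal A,\mathcal O$ of sizes $S,A,O$. It starts at $s_1\sim\mu_1$. At step $h$, the agent sees $o_h\sim W_h(\cdot\mid s_h)$, chooses $a_h$ and earns $r_h(s_h,a_h)\in[0,1]$. The next state is $s_{h+1}\sim\mathbb T_h(\cdot\mid s_h,a_h)$. We call $W_h$ the *sensor*, and treat $W_h$ and $\mathbb T_h(a)$ as column-stochastic matrices.

The norm $\|\cdot\|$ is the sum of the absolute values of the entries, for both vectors and matrices, and $\mathrm{dist}$ refers to this norm. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Policies and beliefs.** A policy $\pi$ chooses $a_h$, possibly at random, from $o_h$ and the history $y_h=(o_1,a_1,\dots,o_{h-1},a_{h-1})$. Its expected total reward is $v^{\mathcal P}(\pi)$. It is $\epsilon$-optimal if this value is within $\epsilon$ of the maximum over all such policies. For $\epsilon\in(0,1)$ we set $n=2SAOH/\epsilon$.

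Let $M_h(o,a)=\mathbb T_h(a)\,\mathrm{diag}(W_h(o\mid\cdot))$. For a word $w$ of consecutive observation-action pairs, $M_w$ is the product of the corresponding matrices, with later steps on the left. A history $y$ is *reachable* if $M_y\mu_1\ne0$. Its *belief* is $b(y)=M_y\mu_1/\|M_y\mu_1\|$. Thus $b_h=b(y_h)$ is the posterior of $s_h$ before $o_h$ is seen.

Write $\pi(w\mid y)$ for the product of the action probabilities along $w$ after $y$. For each $t$,

$$\sum_{|w|=t}\pi(w\mid y)\,\|M_wE\|\le\|E\|\qquad\text{for every vector or matrix }E.\tag{1}$$

For nonnegative vectors this is an equality, by conservation of probability. The general case follows from the triangle inequality.

**Learning with privileged information.** As in [1], the reward function is known. Our learner executes ordinary policies and receives $s_{1:H+1}$ after each training episode. Our lower bound gives the algorithm the entire model, so it also applies to learners that see states during the episode or can reset the simulator. Running time includes the time to execute the output policy.

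### 2.2 Technical Conditions for Computational Tractability

**Definition 1 (Earlier conditions).**

- A POMDP has a *deterministic filter* [1] if $(y_h,o_h)$ determines $s_h$ whenever it can occur.
- A sensor $W$ is *$\gamma$-observable* [2, 11], for $\gamma\in(0,1]$, if $\|Wb-Wb'\|\ge\gamma\|b-b'\|$ for all $b,b'\in\Delta(\mathcal S)$.
- The *decodability* of $W$ [4] is $\rho(W)=\max_D\min_s\sum_oW(o\mid s)D(s\mid o)$, where $D$ ranges over channels from $\mathcal O$ to $\mathcal S$.

Only our computational lower bounds use the following assumption. It is the circuit version of the Exponential Time Hypothesis, in its formulation by number of clauses [25].

**Assumption 1 (Non-uniform ETH).** For some $c>0$ and all sufficiently large $N$, every Boolean circuit deciding satisfiability of 3-CNF formulas with at most $N$ clauses has size at least $2^{cN}$.

## 3 Revisiting Tractability: The Hiding Number

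### 3.1 Definition and Examples

The dynamics can store a message in the state and re-encode it with fresh randomness at every step. This makes control difficult when there are many possible messages and they stay hidden for many steps. The following definition balances the two requirements.

**Definition 2 (Hiding number).** For a sensor $W$ and a nonempty set $U\subseteq\mathcal S$, let $\kappa(W,U)$ be the largest $m$ for which there are distributions $p_1,\dots,p_m$ with pairwise disjoint supports in $U$, and $q\in\Delta(\mathcal O)$, such that

$$\mathrm{KL}(Wp_i\,\|\,q)\le 1/m\qquad\text{for all }i\in[m].$$

We call $(p_1,\dots,p_m,q)$ a *witness* of size $m$. Define

$$\kappa(W)=\kappa(W,\mathcal S),\qquad \kappa(\mathcal P)=\max_{h\in[H]}\ \max_{y_h\text{ reachable}}\kappa\big(W_h,\mathrm{supp}\,b(y_h)\big).$$

Clearly $1\le\kappa(\mathcal P)\le\max_h\kappa(W_h)\le S$. Proofs for this section are in Appendix B.

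**Proposition 1 (Relation to earlier conditions).**

1. If $\mathcal P$ has a deterministic filter, then $\kappa(\mathcal P)=1$.
2. If $W$ is $\gamma$-observable, then $\kappa(W)\le5/\gamma$.
3. Every sensor satisfies $\big\lfloor 1/(4\sqrt{\rho(W)})\big\rfloor\le\kappa(W)\le4/\rho(W)$.
4. Every sensor satisfies $\kappa(W)\ge S/O$.

Both bounds in part 3 are attained up to constants.

**Example 1 (Aliasing).** Let $W$ be deterministic, with largest preimage of size $B$. Then $\rho(W)=1/B$, and the point masses on that preimage form a witness. Hence $B\le\kappa(W)\le4B$.

**Example 2 (Random parity).** Let $\mathcal S=\mathbb F_2^j$. The sensor draws a uniform $u\in\mathbb F_2^j$ and reports $(u,\langle u,s\rangle)$. Its decodability is at most $2/S$ and its observability is at most $1/S$, yet $\kappa(W)=\Theta(\sqrt S)$.

### 3.2 Hardness for Every Sensor

Let $|W|$ be the description length of a sensor with rational entries. An algorithm may be tailored to $W$, so we define its *cost* as its running time plus its program length.

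**Theorem 1 (Lower bound).** Under Assumption 1, there are constants $\epsilon_0,C>0$ with the following property. Let $W$ be any rational sensor with $\kappa=\kappa(W)\ge C$. Consider the POMDPs with sensor $W$ at every step, $A=2$, $H\le\kappa$, and all other entries specified by $C\log S$ bits. Any algorithm that is given such a POMDP and returns an $\epsilon_0$-optimal policy with probability at least $2/3$ has worst-case cost at least

$$\frac1{|W|}\exp\Big(\frac{\kappa}{\log^C\kappa}\Big).$$

By Proposition 1(4), no sensor for which $S/O$ grows faster than every power of $\log S$ permits quasi-polynomial planning under arbitrary dynamics.

The next proposition shows that state feedback is needed as soon as observability fails. It places the standard combination lock [12, 13] inside a given sensor.

**Proposition 2 (Necessity of privileged information).** Suppose $W$ is not injective on $\Delta(\mathcal S)$. Without state feedback, finding a $1/4$-optimal policy with probability $2/3$ in all two-action POMDPs with sensor $W$ requires at least $2^H/3-1$ episodes.

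This applies, for instance, to Example 1 with $B=2$.

## 4 Provable Belief Compression

We now show that hiding messages is the only way to produce a complicated set of beliefs. Proofs are in Appendix C.

**Definition 3 (Average covering number).** Let $N_\eta(\mathcal P)$ be the least $N$ for which there are sets $\mathcal C_1,\dots,\mathcal C_H\subseteq\Delta(\mathcal S)$, each of size at most $N$, such that $\mathbb E^{\mathcal P}_\pi\,\mathrm{dist}(b_h,\mathcal C_h)\le\eta$ for every policy $\pi$ and every $h\in[H]$.

**Theorem 2 (Belief compression).** For every POMDP $\mathcal P$ and $\eta\in(0,1)$,

$$\log N_\eta(\mathcal P)\le C\,\kappa(\mathcal P)\,\log^6(4S)\,\log^2(4SAO/\eta).$$

The theorem follows by iterating the next lemma. It says that over a block of about $\kappa(\mathcal P)$ steps, a constant fraction of the dependence on the initial state has rank about $\kappa(\mathcal P)$.

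**Lemma 1 (One block).** Set $m=\kappa(\mathcal P)+1$, $\ell=\log(4S)$, $k=40m$ and $T=\lceil C_1m\ell^6\rceil$, where $C_1$ is a sufficiently large absolute constant. Let $y$ be a reachable history at a step $h\le H-T$, let $\pi$ be a policy, and let $\mu\ge0$ be a vector supported in $\mathrm{supp}\,b(y)$. Then there are $S\times S$ matrices $E_w$, indexed by the words of length $T$, such that:

1. $\mathrm{rank}(M_w\,\mathrm{diag}(\mu)-E_w)\le k$;
2. the rows of $E_w$ outside $\mathrm{supp}(M_w\mu)$ vanish;
3. $\sum_w\pi(w\mid y)\|E_w\|\le\frac{19}{20}\|\mu\|$.

The proof attaches to each current state the posterior of the block's *initial* state, given that current state and the history. If these posteriors fall into a few clusters, the matrix has a low-rank part. Otherwise, we hash them into many labels, which act as messages.

The hash is smooth, and the posteriors are averaged by each transition, so transitions change the distribution of the label only to second order. As a result, they add only polylogarithmic entropy to the label over the whole block. The observations can remove no more entropy than was present or added. Some step therefore leaks very little, and its labels form a witness larger than $\kappa(\mathcal P)$, a contradiction.

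Two special cases have covers with fewer logarithms. The second uses the correct-guess argument of [4].

**Proposition 3.** Let $\eta\in(0,1)$. If $\mathcal P$ has a deterministic filter, then $N_\eta(\mathcal P)\le SA$. If each $W_h$, restricted to the states reachable at step $h$, has decodability at least $\rho$, then $\log N_\eta(\mathcal P)\le C\rho^{-1}\log^2(4SAO/\eta)$.

## 5 Provably Efficient Learning with Privileged Information

The algorithms are in Appendix A and the proofs are in Appendix D.

### 5.1 Optimistic Planning on Beliefs

The planner maintains an optimistic value function on beliefs and updates it along simulated trajectories. It never constructs a cover.

**Theorem 3 (Planning).** Let $\xi,\delta\in(0,1)$ and $\eta=\xi/(32H^2)$. Given a POMDP $\mathcal P$, Algorithm 1 returns, with probability at least $1-\delta$, a $\xi$-optimal policy in time polynomial in $N_\eta(\mathcal P)$, the input length, $1/\xi$ and $\log(1/\delta)$.

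### 5.2 Learning from Hindsight

The learner estimates the model from the revealed states and sends everything insufficiently explored to a rewarding absorbing state. This truncation raises the hiding number by at most one. The estimated model then inherits a cover from the true truncated model.

**Theorem 4 (Learning).** For every POMDP $\mathcal P$ and $\epsilon,\delta\in(0,1)$, Algorithm 2 uses $\mathrm{poly}(n,\log(1/\delta))$ episodes. With probability at least $1-\delta$, it returns an $\epsilon$-optimal policy in time

$$\exp\big(C\,\kappa(\mathcal P)\log^8n\big)\cdot\mathrm{poly}(\log(1/\delta)).$$

For the same algorithm, the first factor can be replaced by $\mathrm{poly}(n)$ if $\mathcal P$ has a deterministic filter, and by $\exp(C\rho^{-1}\log^2n)$ if $\rho(W_h)\ge\rho$ for all $h$.

The hard instances in Theorem 1 have $n\le\mathrm{poly}(SO)$. Theorems 1 and 4 therefore identify $\kappa(W)$ as the optimal exponent for each sensor, up to polylogarithmic factors. They also locate the boundary of quasi-polynomial time.

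**Corollary 1 (Dichotomy).** Let $\mathcal W$ be any family of rational sensors with $|W|\le\mathrm{poly}(SO)$. Under Assumption 1, the following are equivalent, with success probability $2/3$ in (a) and (b):

- (a) POMDPs with sensors in $\mathcal W$ can be learned with privileged information in time $\exp(\mathrm{polylog}\,n)$.
- (b) Given the model, an $\epsilon$-optimal policy for these POMDPs can be computed in time $\exp(\mathrm{polylog}\,n)$.
- (c) $\kappa(W)\le\mathrm{polylog}(SO)$ throughout $\mathcal W$.
- (d) $1/\rho(W)\le\mathrm{polylog}(SO)$ throughout $\mathcal W$.

The quantity $\rho(W)$ in (d) is the value of a linear program, so it can be computed in polynomial time [4].

## 6 Concluding Remarks

With privileged information, the number of episodes is polynomial for every sensor, and the worst-case running time is governed by how many messages the sensor can hide. For non-injective sensors with small hiding number, privileged information reduces the cost of learning from exponential to quasi-polynomial.

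The characterization has limits. The lower bound is conditional and concerns worst-case dynamics. The polylogarithmic slack, which we have not optimized, means that it does not separate polynomial from quasi-polynomial time. Large observation spaces with function approximation, and multi-agent problems, remain to be studied.

## References

[1] Y. Cai, X. Liu, A. Oikonomou, K. Zhang. Provable partially observable reinforcement learning with privileged information. NeurIPS 2024. arXiv:2412.00985.

[2] N. Golowich, A. Moitra, D. Rohatgi. Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735, 2022.

[3] N. Golowich, A. Moitra, D. Rohatgi. Learning in observable POMDPs, without computationally intractable oracles. NeurIPS 2022.

[4] O. Dobson, V. Jog, C. H. M. Shiu. Quasipolynomial-time planning for decodable POMDPs. arXiv:2611.09778, 2026.

[5] J. Lee, A. Agarwal, C. Dann, T. Zhang. Learning in POMDPs is sample-efficient with hindsight observability. ICML 2023.

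[6] Y. Song, D. Rohatgi, A. Singh, J. A. Bagnell. To distill or decide? Understanding the algorithmic trade-off in partially observable reinforcement learning. arXiv:2510.03207, 2025.

[7] L. Pinto, M. Andrychowicz, P. Welinder, W. Zaremba, P. Abbeel. Asymmetric actor critic for image-based robot learning. RSS 2018.

[8] D. Chen, B. Zhou, V. Koltun, P. Krähenbühl. Learning by cheating. CoRL 2019.

[9] C. Papadimitriou, J. Tsitsiklis. The complexity of Markov decision processes. Math. Oper. Res., 1987.

[10] D. Burago, M. de Rougemont, A. Slissenko. On the complexity of partially observed Markov decision processes. Theoret. Comput. Sci., 1996.

[11] E. Even-Dar, S. Kakade, Y. Mansour. The value of observation for monitoring dynamic systems. IJCAI 2007.

[12] A. Krishnamurthy, A. Agarwal, J. Langford. PAC reinforcement learning with rich observations. NeurIPS 2016.

[13] C. Jin, S. Kakade, A. Krishnamurthy, Q. Liu. Sample-efficient reinforcement learning of undercomplete POMDPs. NeurIPS 2020.

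[14] Q. Liu, A. Chung, C. Szepesvári, C. Jin. When is partially observable reinforcement learning not scary? COLT 2022.

[15] D. Hsu, W. S. Lee, N. Rong. What makes some POMDP problems easy to approximate? NeurIPS 2007.

[16] A. Barto, S. Bradtke, S. Singh. Learning to act using real-time dynamic programming. Artif. Intell., 1995.

[17] Y. Efroni, N. Merlis, M. Ghavamzadeh, S. Mannor. Tight regret bounds for model-based reinforcement learning with greedy policies. NeurIPS 2019.

[18] C. Ni, L. F. Yang, M. Wang. Learning to control in metric space with optimal regret. Allerton 2019.

[19] R. Brafman, M. Tennenholtz. R-max: a general polynomial time algorithm for near-optimal reinforcement learning. JMLR, 2002.

[20] A. Wyner. The wire-tap channel. Bell Syst. Tech. J., 1975.

[21] M. Datar, N. Immorlica, P. Indyk, V. Mirrokni. Locality-sensitive hashing scheme based on $p$-stable distributions. SoCG 2004.

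[22] J. R. Lee, S. Oveis Gharan, L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. J. ACM, 2014.

[23] B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. J. Comput. Syst. Sci., 2008.

[24] I. Dinur. The PCP theorem by gap amplification. J. ACM, 2007.

[25] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? J. Comput. Syst. Sci., 2001.

[26] H. Tverberg. A generalization of Radon's theorem. J. London Math. Soc., 1966.

---

# Supplementary Materials

## A Collection of Algorithms

For a function $f$ on beliefs, define the Bellman operator

$$(\mathcal B_hf)(b)=\sum_{o:\,(W_hb)(o)>0}\ \max_a\Big\{\sum_sb(s)W_h(o\mid s)r_h(s,a)+(W_hb)(o)\,f\Big(\frac{M_h(o,a)b}{(W_hb)(o)}\Big)\Big\}.$$

**Algorithm 1: Optimistic planning on beliefs.** The input is $(\mathcal P,\xi,\delta)$. Set $\eta=\xi/(32H^2)$. Run $R=\lceil\log_2(2/\delta)\rceil$ independent copies of the following procedure in rotation, until one returns.

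Maintain tables $\mathcal D_1,\dots,\mathcal D_H$, initially empty. They define $U_{H+1}=0$ and

$$U_h(b)=\min\Big\{H,\ \min_{(b',u)\in\mathcal D_h}\big(u+H\|b-b'\|\big)\Big\}.$$

In trial $t=1,2,\dots$, let $U^t$ denote these functions at the start of the trial.

1. Let $\pi^t$ track the belief $b_h$ and, on seeing $o_h$, choose a maximizing action in $(\mathcal B_hU^t_{h+1})(b_h)$. After an observation that is impossible in $\mathcal P$, it plays a fixed action.
2. By simulation, compute an estimate $\hat v$ of $v^{\mathcal P}(\pi^t)$ with error at most $\xi/4$ and failure probability at most $\delta/(4Rt^2)$. If $U^t_1(\mu_1)-\hat v\le\xi/2$, return $\pi^t$.
3. Simulate a fresh episode of $\pi^t$, with beliefs $b^t_1,\dots,b^t_H$. For each $h$, add $(b_h^t,u_h^t)$ to $\mathcal D_h$, where $u^t_h$ is $(\mathcal B_hU^t_{h+1})(b^t_h)$ rounded up to a multiple of $\eta$.

**Truncated models.** An *item* is one of the $I=1+HS+HSA$ distributions defining $\mathcal P$. These are $\mu_1$, the emissions indexed by $(h,s)$, and the transitions indexed by $(h,s,a)$. An episode with revealed states gives one sample from each item it visits.

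Let $\mathcal K$ be a set of items containing $\mu_1$. The model $\mathcal P^{\mathcal K}$ is obtained from $\mathcal P$ as follows.

- Add an absorbing state $\dagger$, which emits a new observation $\dagger$ and pays reward $1$.
- If $(h,s,a)\notin\mathcal K$, that transition leads to $\dagger$ with probability one.
- If $(h,s)\notin\mathcal K$, redirect to $\dagger$ all probability of being in $s$ at step $h$. Give this now unreachable state a fixed emission.

The model $\widehat{\mathcal P}^{\mathcal K}$ is built in the same way from estimates of the items in $\mathcal K$.

**Algorithm 2: Learning from hindsight.** Set

$$\xi=\frac\epsilon4,\qquad\eta=\frac{\xi}{32H^2},\qquad\alpha=\frac\eta{12H},\qquad n_0=\Big\lceil\frac{C(S+O+\log(3I/\delta))}{\alpha^2}\Big\rceil,$$

$$R_0=In_0+1,\qquad n_1=\Big\lceil\frac{2H}\epsilon\log\frac{3R_0}\delta\Big\rceil.$$

An item is *known* once it has $n_0$ samples. Its estimate is the empirical distribution of its first $n_0$ samples. Run any policy for $n_0$ episodes, so that $\mu_1$ is known. Then repeat:

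1. Let $\mathcal K$ be the set of known items. Obtain $\pi$ from Algorithm 1 on input $(\widehat{\mathcal P}^{\mathcal K},\xi,\delta/(3R_0))$.
2. Run $\pi$ in the environment for $n_1$ episodes and record the samples. If no episode visits an item outside $\mathcal K$, return $\pi$.

## B Missing Details in Section 3

We use the standard inequality $\|\sqrt p-\sqrt q\|_2^2\le\mathrm{KL}(p\|q)$.

**Proof of Proposition 1.**

*Part 1.* Distinct states in $\mathrm{supp}\,b(y_h)$ have disjoint emission supports, since a shared observation would leave both possible. So in any witness the distributions $W_hp_i$ have disjoint supports. One of these supports has $q$-mass at most $1/m$, which forces $\mathrm{KL}(W_hp_i\|q)\ge\log m$. This exceeds $1/m$ for $m\ge2$.

*Part 2.* Take a witness of size $m\ge2$ and put $d_i=\sqrt{Wp_i}-\sqrt q$. Then $\sum_i\|d_i\|_2^2\le1$, and coordinatewise $Wp_i=q+2\sqrt q\,d_i+d_i^2$. Let $m'=\lfloor m/2\rfloor$. Averaging over random signs gives $\sigma_i\in\{\pm1\}$ with

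$$\Big\|\sum_{i\le m'}\sigma_i(d_{2i-1}-d_{2i})\Big\|_2^2\le\sum_{i\le m'}\|d_{2i-1}-d_{2i}\|_2^2\le2.$$

The vector $v=\sum_{i\le m'}\sigma_i(p_{2i-1}-p_{2i})$ is a multiple of a difference of distributions, and $\|v\|=2m'$. By observability and Cauchy–Schwarz, $2m'\gamma\le\|Wv\|\le2\sqrt2+1<4$. Hence $m\le4/\gamma+1\le5/\gamma$.

*Part 3.* Write $\rho=\rho(W)$. Take an optimal decoder and a witness of size $m$. For some $i$, the decoder maps a sample of $q$ into $\mathrm{supp}\,p_i$ with probability at most $1/m$. It maps a sample of $Wp_i$ into that set with probability at least $\rho$. Data processing for the Hellinger distance gives $\sqrt\rho-m^{-1/2}\le m^{-1/2}$, so $m\le4/\rho$.

For the lower bound, let $m=\lfloor1/(4\sqrt\rho)\rfloor$ and assume $m\ge1$. By the minimax theorem, there is a prior $\mu$ under which $\mathbb E_o\max_s\mathbb P(s\mid o)=\rho$. Color the states independently and uniformly with $2m$ colors, and let $Z$ be the color of $s\sim\mu$.

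For fixed $o$, the $\chi^2$-divergence of $\mathbb P_{Z\mid o}$ from the uniform distribution has mean $(2m-1)\sum_s\mathbb P(s\mid o)^2$ over the coloring. Since $\mathrm{KL}\le\chi^2$, some coloring satisfies

$$I(Z;o)+\mathrm{KL}(\mathbb P_Z\|\mathrm{Unif})=\mathbb E_o\mathrm{KL}(\mathbb P_{Z\mid o}\|\mathrm{Unif})\le2m\rho\le\frac1{8m}.$$

For each color $z$ of positive mass, let $p_z=\mu(\cdot\mid Z=z)$. By Markov's inequality, the colors with $\mathrm{KL}(Wp_z\|W\mu)\le1/m$ have $\mathbb P_Z$-mass at least $7/8$. By Pinsker's inequality, their uniform mass is at least $5/8$. So there are at least $m$ of them, and any $m$ form a witness.

*Part 4.* Tverberg's theorem [26] states that any $(m-1)(d+1)+1$ points in $\mathbb R^d$ can be partitioned into $m$ parts whose convex hulls share a point. Apply it to the columns of $W$, with $d=O-1$ and $m=\lceil S/O\rceil$. This gives disjointly supported $p_1,\dots,p_m$ with all $Wp_i$ equal. ∎

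**Proof for Example 2.** Every entry of $W$ is at most $1/S$, and $O=2S$. So under the uniform prior, any decoder succeeds with probability at most $2/S$. Proposition 1(3) then gives $\kappa(W)\ge\lfloor\sqrt{S/32}\rfloor$. The uniform distributions on a hyperplane and on its complement have outputs at distance $2/S$, so $\gamma\le1/S$.

For distributions $p,p'$, Parseval's identity gives $\|Wp-Wp'\|_2^2=\|p-p'\|_2^2/(2S)$. All output probabilities are at most $1/S$, so

$$\big\|\sqrt{Wp}-\sqrt{Wp'}\big\|_2^2\ge\|p-p'\|_2^2/8.$$

In a witness of size $m\ge2$, some $p_i$ has support of size at most $S/m$. Thus $\|p_i-p_{i'}\|_2^2\ge m/S$ for $i'\ne i$. For this pair the left side above is at most $4/m$, and hence $m^2\le32S$. ∎

**Proof of Theorem 1.** We use the quasi-linear PCP theorem [24] in the following form. There are constants $\beta\in(0,1)$ and $c_1$, and a polynomial-time map that takes a 3-CNF formula with at most $N$ clauses, for large $N$, to one with $N'\le N\log^{c_1}N$ clauses. Satisfiable formulas remain satisfiable. If the input is unsatisfiable, every assignment violates at least a $\beta$ fraction of the output clauses.

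Fix a witness of size $\kappa$ for $W$. Let $N$ be the largest integer with $N\log^{c_1}N\le\beta^2\kappa/32$. Given a formula with at most $N$ clauses, apply the map. Let the result have $N'$ clauses and variables $x_1,\dots,x_{H-1}$. Then $H\le4N'\le\beta^2\kappa/8$.

*Construction.* Label $2N'$ of the witness distributions as $p_{j,e}$, with $j\in[N']$ and $e\in\{0,1\}$. Draw a uniform clause $j$ and let $s_1\sim p_{j,0}$. At step $h<H$, the action $a_h\in\{0,1\}$ assigns a value to $x_h$. From any state in $\mathrm{supp}\,p_{j,e}$, draw the next state from $p_{j,e'}$. Here $e'=1$ if $e=1$ or the new assignment satisfies clause $j$, and $e'=0$ otherwise.

The only reward is the bit $e$, paid at step $H$. These rules are well defined because the supports are disjoint. All remaining transitions are self-loops and all remaining rewards are zero.

*Gap.* If the formula is satisfiable, the optimal value is $1$. Suppose it is not, and fix a policy. Let $P_j$ be the law of the observations and actions given $j$. Let $P_*$ be their law when the policy is instead fed independent samples of $q$.

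Given $j$ and $y_h$, the bit $e$ is determined and $o_h\sim Wp_{j,e}$. The chain rule gives $\mathrm{KL}(P_j\|P_*)\le H/\kappa\le\beta^2/8$. So $P_j$ and $P_*$ are within $\beta/4$ in total variation. Under $P_*$ the assignment is independent of $j$, and it violates clause $j$ with probability at least $\beta$. The policy therefore has value at most $1-3\beta/4$.

Round each $p_{j,e}$ to a dyadic distribution within its support, at total variation distance at most $\beta/(4\kappa)$. This needs $C\log S$ bits per entry and changes each value by at most $\beta/4$. The optimal value is now $1$ in the satisfiable case and at most $1-\beta/2$ otherwise.

*Decision.* Set $\epsilon_0=\beta/8$, and suppose the algorithm has cost $\mathsf t$. Run it, and estimate the value of its policy to within $\beta/8$ by simulation, stopping any execution that exceeds the cost bound. This decides satisfiability with bounded error.

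Hard-wire $W$, the rounded witness and the program. Amplify the success probability, and fix random bits that work for all inputs. The result is a circuit of size $(\mathsf t|W|)^{C}$. Assumption 1 gives $\log(\mathsf t|W|)\ge cN$, which is at least $\kappa/\log^C\kappa$ for a suitable constant $C$. ∎

**Proof of Proposition 2.** Take distributions $b\ne b'$ with $Wb=Wb'$. The normalized positive and negative parts of $b-b'$ are disjointly supported distributions $p_1,p_0$ with $Wp_1=Wp_0$.

Choose a uniform secret sequence of $H-1$ actions. Draw each state from $p_1$ as long as the actions have matched the secret, and from $p_0$ afterward. Pay reward $1$ only at step $H$, on $\mathrm{supp}\,p_1$.

Until the learner plays the whole secret, it sees independent samples of $Wp_0$ and zero rewards. A fixed policy is $1/4$-optimal for at most one secret. So a learner using $K$ episodes succeeds with probability at most $(K+1)/2^{H-1}$. ∎

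## C Missing Details in Section 4

### C.1 A Smooth Hash for Distributions

**Lemma 2.** Let $\ell=\log(4S)$, $k\ge2$ and $d=\lceil2304\,\ell\log k\rceil$. There is a random pair of maps

$$z:\Delta(\mathcal S)\to\{0,1\}^d,\qquad\psi:\Delta(\mathcal S)\to\Delta(\{0,1\}^d\cup\{\perp\})$$

such that $\psi$ extends smoothly to $\mathbb R^S$, and $\psi(x)$ is supported on $\{z(x),\perp\}$. Moreover, for all $x,x'\in\Delta(\mathcal S)$:

- (a) $\mathbb E\,\psi_\perp(x)\le1/10$.
- (b) If $\|x-x'\|>1/4$, then $\mathbb P(z(x)=z(x'))\le1/k$.
- (c) $\mathbb E\,\|\psi(x')-\psi(x)-D\psi(x)(x'-x)\|\le Cd^2\,\mathrm{KL}(x'\|x)$.

*Proof.* For $j\in[d]$ and $s\in\mathcal S$, take independent standard Cauchy variables $Y_{js}$ and set

$$c_{js}=\frac{\min\{Y_{js}^+,4S\}}{48\ell}.$$

Since $\mathbb P(Y_{js}>u)\le\min\{1/2,1/(\pi u)\}$ for $u>0$, the numerator has mean at most $1/2+\ell/\pi\le\ell$. Hence $\mathbb Ec_{js}\le1/48$. Take independent thresholds $\theta_j$, uniform on $[0,1/2]$, and define $z(x)_j=\mathbf 1\{\langle c_j,x\rangle>\theta_j\}$.

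Fix a smooth nondecreasing function $g$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $f_1(u)=g(40du)$ and $f_0(u)=g(-40du)$. Define

$$\psi_\zeta(x)=\prod_{j=1}^df_{\zeta_j}(\langle c_j,x\rangle-\theta_j)\quad\text{for }\zeta\in\{0,1\}^d,\qquad\psi_\perp=1-\sum_\zeta\psi_\zeta.$$

Only $\zeta=z(x)$ can have positive weight, and $f_0+f_1\le1$.

*(a)* We have $\psi_\perp(x)=0$ unless some $\theta_j$ is within $1/(40d)$ of $\langle c_j,x\rangle$. For each $j$ this has probability at most $1/(10d)$.

*(b)* Let $v=x'-x$ and fix $j$. The variable $\langle Y_j,v\rangle$ is Cauchy with scale $\|v\|$, so its absolute value is at least $\|v\|$ with probability $1/2$. Write $Y_j=Y_j^+-Y_j^-$. The two parts have the same law, so

$$\mathbb P\big(|\langle Y_j^+,v\rangle|\ge\|v\|/2\big)\ge1/4.$$

Truncation changes $Y_j^+$ with probability at most $1/(4\pi)<1/12$. By Markov's inequality, each of $\langle c_j,x\rangle$ and $\langle c_j,x'\rangle$ exceeds $1/2$ with probability at most $1/24$.

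So with probability at least $1/12$, both numbers lie in $[0,1/2]$ and differ by at least $\|v\|/(96\ell)$. Therefore $z(x)_j\ne z(x')_j$ with probability at least $\|v\|/(576\ell)\ge1/(2304\ell)$. Independence over $j$ gives (b).

*(c)* We may assume $\mathrm{supp}\,x'\subseteq\mathrm{supp}\,x$, and sums over $s$ below run over $\mathrm{supp}\,x$. For $u\in[0,1)$, put $x_u=x+uv$, $\lambda_j=\langle c_j,x_u\rangle$ and $\Delta_j=\langle c_j,v\rangle$. Let $\phi_j$ and $\chi_j$ be the values of $|f_0'|+|f_1'|$ and $|f_0''|+|f_1''|$ at $\lambda_j-\theta_j$. The product rule and $f_0+f_1\le1$ give

$$\Big\|\frac{\partial^2}{\partial u^2}\psi(x_u)\Big\|\le2\sum_j\Delta_j^2\chi_j+2\sum_{i\ne j}|\Delta_i\Delta_j|\phi_i\phi_j.$$

The factor $2$ accounts for the coordinate $\perp$.

Both $\phi_j$ and $\chi_j$ vanish if $\lambda_j>1$. The density of $\theta_j$ is at most $2$, so $\mathbb E_\theta\phi_j\le4$ and $\mathbb E_\theta\chi_j\le Cd$. By independence of the thresholds and Cauchy–Schwarz, the right side has $\theta$-expectation at most

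$$Cd\sum_j\Delta_j^2\,\mathbf 1\{\lambda_j\le1\}.$$

The weights $c_{js}$ are nonnegative, so Cauchy–Schwarz also gives $\Delta_j^2\le\lambda_j\sum_sc_{js}v_s^2/x_u(s)$. Averaging over the weights,

$$\mathbb E\Big\|\frac{\partial^2}{\partial u^2}\psi(x_u)\Big\|\le Cd^2\sum_s\frac{v_s^2}{x_u(s)}=Cd^2\,\frac{\partial^2}{\partial u^2}\mathrm{KL}(x_u\|x).$$

Multiply by $1-u$ and integrate over $[0,1)$. The function $\mathrm{KL}(x_u\|x)$ and its derivative vanish at $u=0$. Taylor's formula, applied to both sides, now gives (c). ∎

### C.2 Proof of Lemma 1

The case $\mu=0$ is trivial, so by scaling assume $\|\mu\|=1$. Re-index the steps of the block from $0$. Draw $s_0\sim\mu$ and run the POMDP under the continuation of $\pi$ after $y$. Let $w_t$ be the word formed by the first $t$ observation-action pairs. Then

$$\mathbb P(w_t=w,\ s_t=s,\ s_0=s')=\pi(w\mid y)\,M_w(s,s')\,\mu(s').$$

When $M_w\mu\ne0$, define $\nu_w=M_w\mu/\|M_w\mu\|$. In this case $yw$ is reachable, and

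$$\mathrm{supp}\,\nu_w\subseteq\mathrm{supp}\,b(yw).\tag{2}$$

For $s\in\mathrm{supp}\,\nu_w$, let $Q(w,s)$ be row $s$ of $M_w\mathrm{diag}(\mu)$, normalized to sum to one. Thus $Q_t=Q(w_t,s_t)$ is the posterior of $s_0$ given $(w_t,s_t)$.

Given $(w_t,s_t)$, the triple $(o_t,a_t,s_{t+1})$ is independent of $s_0$. Consequently,

$$Q_{t+1}=\mathbb E[Q_t\mid w_{t+1},s_{t+1}].\tag{3}$$

Write $\mathrm{Ent}$ for Shannon entropy. By (3), $\mathbb E\,\mathrm{KL}(Q_t\|Q_{t+1})=\mathbb E\,\mathrm{Ent}(Q_{t+1})-\mathbb E\,\mathrm{Ent}(Q_t)$. Summing over $t$,

$$\sum_{t<T}\mathbb E\,\mathrm{KL}(Q_t\|Q_{t+1})\le\log S.\tag{4}$$

**Step 1: Hashed posteriors leak little.** Draw the hash $\omega=(z,\psi)$ of Lemma 2, independently of the trajectory. Since $k\le40(S+1)$, we have $d\le C\ell^2$. Draw a label $Z_t\sim\psi(Q_t)$ using fresh randomness. We claim that

$$\frac1T\sum_{t<T}I(Z_t;o_t\mid w_t,\omega)\le\frac1{10m}.\tag{5}$$

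Define

$$\lambda_t=\mathbb E[\psi(Q_t)\mid w_t,\omega],\qquad\lambda_t^+=\mathbb E[\psi(Q_t)\mid w_{t+1},\omega].$$

These are the posteriors of $Z_t$ before and after $o_t$, because $a_t$ carries no further information about $Z_t$. So the $t$-th mutual information in (5) equals $\mathbb E[\mathrm{Ent}(\lambda_t)-\mathrm{Ent}(\lambda_t^+)]$.

Each state contributes at most one label other than $\perp$. Hence each of these posteriors has at most $S$ atoms besides $\perp$. Telescoping gives

$$\sum_{t<T}I(Z_t;o_t\mid w_t,\omega)\le\log(S+1)+\sum_{t<T}\mathbb E\big[\mathrm{Ent}(\lambda_{t+1})-\mathrm{Ent}(\lambda_t^+)\big].\tag{6}$$

By (3), the vector $D\psi(Q_{t+1})(Q_t-Q_{t+1})$ has mean zero given $(w_{t+1},s_{t+1},\omega)$. Therefore

$$\lambda_t^+-\lambda_{t+1}=\mathbb E\big[\psi(Q_t)-\psi(Q_{t+1})-D\psi(Q_{t+1})(Q_t-Q_{t+1})\ \big|\ w_{t+1},\omega\big].$$

Lemma 2(c) and (4) now give

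$$\sum_{t<T}\mathbb E\|\lambda_t^+-\lambda_{t+1}\|\le Cd^2\log S\le C\ell^5.\tag{7}$$

Consider two distributions on at most $2S+1$ points, at total variation distance $\theta$. By Fano's inequality for a maximal coupling, their entropies differ by at most

$$\theta\log(2S+1)+\theta\log(e/\theta)\le\theta\log\big((2S+1)T\big)+1/T.$$

The last step uses $\log(eu)\le u$ with $u=1/(\theta T)$. Together with (7), this bounds the right side of (6) by

$$\log(S+1)+1+C\ell^5\log\big((2S+1)T\big)\le C\ell^6(1+\log C_1).$$

For large enough $C_1$, this is at most $C_1\ell^6/10\le T/(10m)$. This proves (5).

**Step 2: The posteriors cluster at some step.** Call a state $s\in\mathrm{supp}\,\nu_w$ *heavy* for $w$ if

$$\nu_w\{s':\|Q(w,s')-Q(w,s)\|\le1/4\}\ge1/k.$$

We claim that

$$\mathbb P(s_t\text{ is heavy for }w_t)\ge1/10\qquad\text{for some }t<T.\tag{8}$$

Suppose not, and draw $t$ uniformly from $\{0,\dots,T-1\}$. Let $W$ be the sensor at that step. Given $(t,w_t,\omega)$, let $p_\zeta$ be the law of $s_t$ conditional on $Z_t=\zeta$. The corresponding law of $o_t$ is $Wp_\zeta$.

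Each of the following events has probability at most $1/10$.

- *The state $s_t$ is heavy.* This is our supposition.
- *The label $Z_t$ is $\perp$.* This is Lemma 2(a).
- *The state $s_t$ is not heavy, and $\nu_{w_t}\{s':z(Q(w_t,s'))=z(Q_t)\}>20/k$.* For a state that is not heavy, Lemma 2(b) bounds the mean of this mass over $\omega$ by $2/k$. Apply Markov's inequality.
- *The divergence $\mathrm{KL}(Wp_{Z_t}\|W\nu_{w_t})$ exceeds $1/m$.* Its mean is the left side of (5). Apply Markov's inequality.

So we can fix $(t,w_t,\omega)$ such that, with conditional probability at least $1/2$, none of the events occurs. Call a label $\zeta\ne\perp$ *good* if its conditional probability lies in $(0,20/k]$ and $\mathrm{KL}(Wp_\zeta\|W\nu_{w_t})\le1/m$.

The conditional probability of $\zeta$ is at most the $\nu_{w_t}$-mass of the states that hash to $\zeta$. So $Z_t$ is good whenever none of the four events occurs. The good labels thus have total probability at least $1/2$, and there are at least $k/40=m$ of them.

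Each $p_\zeta$ is supported on the states that hash to $\zeta$, so these distributions have disjoint supports. By (2), any $m$ good labels give a witness inside the support of a reachable belief, with $q=W\nu_{w_t}$. This contradicts $m>\kappa(\mathcal P)$ and proves (8).

**Step 3: Clusters give low rank.** Fix $t$ as in (8), and a word $w$ of length $t$ with $M_w\mu\ne0$. Among the posteriors $Q(w,s)$ of heavy states, choose a maximal set of *centers* at pairwise distance greater than $1/2$. The balls of radius $1/4$ around the centers are disjoint, and each carries $\nu_w$-mass at least $1/k$. So there are at most $k$ centers. By maximality, the posterior of every heavy state is within $1/2$ of a center.

Define a matrix $G_w$ as follows. If $s$ is heavy, row $s$ is $(M_w\mu)(s)$ times a center nearest to $Q(w,s)$. All other rows are zero. Then $G_w$ has rank at most $k$. The residual $E_w=M_w\mathrm{diag}(\mu)-G_w$ has no nonzero rows outside $\mathrm{supp}(M_w\mu)$, and

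$$\|E_w\|\le\|M_w\mu\|\Big(1-\tfrac12\nu_w(\text{heavy states})\Big).$$

Set $E_w=0$ if $M_w\mu=0$. By (8), $\sum_{|w|=t}\pi(w\mid y)\|E_w\|\le19/20$.

Finally, extend to words of length $T$ by setting $E_{ww'}=M_{w'}E_w$. This preserves the rank and support properties, and (1) preserves the norm bound. ∎

### C.3 From Low Rank to Covers

**Lemma 3.** Let $\mathcal V$ be a union of $N$ linear subspaces of dimension at most $K$. There is a set $\mathcal C\subseteq\Delta(\mathcal S)$ of size at most $N(1+16/\eta)^K$ such that $\mathrm{dist}(b,\mathcal C)\le2\,\mathrm{dist}(b,\mathcal V)+\eta/2$ for all $b\in\Delta(\mathcal S)$.

*Proof.* A point of $\mathcal V$ nearest to $b$ has norm at most $2$, because $0\in\mathcal V$. By the volume argument, the ball of radius $2$ in each subspace has an $\eta/4$-net of size at most $(1+16/\eta)^K$. Replace each net point by a nearest point of $\Delta(\mathcal S)$. This at most doubles its distance to any $b\in\Delta(\mathcal S)$. ∎

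**Proof of Theorem 2.** Take $k$ and $T$ from Lemma 1, and set

$$J=\lceil20\log(4(S+1)/\eta)\rceil,\qquad L=JT,\qquad K=Jk.$$

For $h\le L$, take $\mathcal C_h$ to be the set of all reachable beliefs at step $h$. It has size at most $(OA)^L$.

Now let $h>L$. Consider the subspaces spanned by at most $K$ columns of $M_w$, where $w$ is any word for steps $h-L,\dots,h-1$. There are at most $(OA)^L(S+1)^K$ of them. Let $\mathcal V$ be their union, which does not depend on any policy.

*Iterating Lemma 1.* Fix a policy $\pi$ and a reachable history $y$ at step $h-L$, and write $b=b(y)$. For $j=0,\dots,J$, we construct matrices $R_w$, indexed by words of length $jT$. Their rows outside $\mathrm{supp}(M_wb)$ vanish, and they satisfy

$$\mathrm{rank}(M_w\mathrm{diag}(b)-R_w)\le jk,\qquad\sum_{|w|=jT}\pi(w\mid y)\|R_w\|\le(19/20)^j.\tag{9}$$

Start with $R_\emptyset=\mathrm{diag}(b)$. If $R_w=0$, set $R_{ww'}=0$ for all $w'$ of length $T$. Otherwise $yw$ is reachable. Write $R_w=\mathrm{diag}(\mu)\bar R$, where $\mu$ lists the row norms of $R_w$ and each row of $\bar R$ has norm at most $1$. Lemma 1 applies to $yw$ and $\mu$, and gives matrices $E_{w'}$. Set $R_{ww'}=E_{w'}\bar R$. Then

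$$M_{ww'}\mathrm{diag}(b)-R_{ww'}=M_{w'}\big(M_w\mathrm{diag}(b)-R_w\big)+\big(M_{w'}\mathrm{diag}(\mu)-E_{w'}\big)\bar R,$$

which has rank at most $(j+1)k$. The norm bound follows from $\|E_{w'}\bar R\|\le\|E_{w'}\|$ and $\|\mu\|=\|R_w\|$. The support condition follows from $\mathrm{supp}(M_{w'}\mu)\subseteq\mathrm{supp}(M_{ww'}b)$. This completes the induction.

*Selecting columns.* For $|w|=L$, put $Y=M_w\mathrm{diag}(b)$ and $G=Y-R_w$. Choose columns $(G_i)_{i\in B}$ that form a basis of maximal volume for the column space of $G$, as for a barycentric spanner [23]. Then $|B|\le K$. By Cramer's rule, every column of $G$ is a combination of these with coefficients in $[-1,1]$. So $G\mathbf 1=\sum_{i\in B}\Lambda_iG_i$ with $|\Lambda_i|\le S$.

Each column $Y_i$ is a multiple of a column of $M_w$, and $Y\mathbf 1=M_wb$. Hence

$$\mathrm{dist}(M_wb,\mathcal V)\le\Big\|Y\mathbf 1-\sum_{i\in B}\Lambda_iY_i\Big\|\le(S+1)\|R_w\|.$$

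The set $\mathcal V$ is invariant under scaling, so (9) gives

$$\mathbb E_\pi[\mathrm{dist}(b_h,\mathcal V)\mid y]=\sum_w\pi(w\mid y)\,\mathrm{dist}(M_wb,\mathcal V)\le(S+1)(19/20)^J\le\eta/4.$$

Average over $y$ and apply Lemma 3. We obtain

$$N_\eta(\mathcal P)\le(OA)^L(S+1)^K(1+16/\eta)^K.$$

Substituting $L$ and $K$ proves the theorem. ∎

**Proof of Proposition 3.** Under a deterministic filter, each belief at a step $h\ge2$ equals $\mathbb T_{h-1}(\cdot\mid s,a)$ for some $(s,a)$. This proves the first claim.

For the second, let $L=\lceil\rho^{-1}\log(4/\eta)\rceil$. As before, we may assume $h>L$. At each step $j\in\{h-L,\dots,h-1\}$, use the decoder to draw a guess $g_j$ from $o_j$, without showing it to the policy. Given $y_h$, the guesses are independent of the states, so conditioning on them leaves $b_h$ unchanged.

Decompose this posterior according to the first correct guess. By the Markov property, the part where it occurs at step $j$ is a multiple of $M_{w}e_{g_j}$, where $w$ is the part of $y_h$ from step $j$ onward. The part with no correct guess has expected mass at most $(1-\rho)^L\le\eta/4$. Thus $b_h$ is within expected distance $\eta/4$ of a fixed union of $(OAS)^L$ subspaces of dimension at most $L$. Apply Lemma 3. ∎

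## D Missing Details in Section 5

**Proof of Theorem 3.** Let $V_h^\star(b)$ be the optimal value from step $h$ and belief $b$. It satisfies $V_h^\star=\mathcal B_hV^\star_{h+1}$. It is a maximum of linear functions with coefficients in $[0,H]$, so it is $H$-Lipschitz.

Since $\mathcal B_h$ is monotone, induction over the trials shows that $U^t_h\ge V_h^\star$ and $u_h^t\ge V_h^\star(b_h^t)\ge0$. Hence

$$\Gamma_t=U_1^t(\mu_1)-v^{\mathcal P}(\pi^t)$$

is nonnegative and bounds the suboptimality of $\pi^t$.

Consider one copy, run without its stopping rule. Because $\pi^t$ is greedy,

$$\Gamma_t=\mathbb E_t\sum_h\big(U_h^t-\mathcal B_hU^t_{h+1}\big)(b_h^t)\le H\eta+\mathbb E_t\sum_h\big(U_h^t(b_h^t)-u_h^t\big),$$

where $\mathbb E_t$ conditions on the earlier trials.

Take covers $\mathcal C_h$ of size at most $N=N_\eta(\mathcal P)$. Fix $h$, put $d_t=\mathrm{dist}(b_h^t,\mathcal C_h)$, and group the trials by a point of $\mathcal C_h$ nearest to $b_h^t$. If $t'<t$ are consecutive trials in one group, then

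$$U_h^t(b_h^t)\le u_h^{t'}+H(d_t+d_{t'}).$$

For the first trial of a group, $U_h^t(b_h^t)\le H$. Telescoping within each group gives

$$\sum_{t\le K}\big(U_h^t(b_h^t)-u_h^t\big)\le HN+2H\sum_{t\le K}d_t.$$

The cover works for every policy, so $\mathbb E_td_t\le\eta$. With $K=\lceil N/\eta\rceil$,

$$\frac1K\sum_{t\le K}\mathbb E\,\Gamma_t\le H\eta+\frac{H^2N}K+2H^2\eta\le4H^2\eta=\frac\xi8.$$

By Markov's inequality, with probability at least $1/2$ some $t\le K$ has $\Gamma_t\le\xi/4$. So with probability at least $1-\delta/2$, this happens in at least one copy.

With probability at least $1-\delta/2$, all value estimates are accurate. On these two events, the algorithm stops within $K$ trials per copy, and the returned policy has $\Gamma_t\le3\xi/4$.

Each trial takes time polynomial in $K$ and the stated parameters. Bit lengths remain polynomial, because each belief comes from a product of at most $H$ input matrices and each stored value is rounded. ∎

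### D.1 Stability of Covers

**Lemma 4 (Model error).** Suppose that under every policy, the laws of $(y_h,s_h)$ in two POMDPs $\mathcal P$ and $\mathcal P'$ are within distance $\beta$, for all $h\in[H]$. Then $N_{\eta+2\beta}(\mathcal P')\le N_\eta(\mathcal P)$.

*Proof.* Given $\mathcal C_h$, define $\varphi(u)=\min_{b\in\mathcal C_h}\big\|u-\|u\|\,b\big\|$ for vectors $u\ge0$. This function is $2$-Lipschitz. In either model,

$$\mathbb E_\pi\,\mathrm{dist}(b_h,\mathcal C_h)=\sum_y\varphi\big(\mathbb P_\pi(y_h=y,\ s_h=\cdot)\big).$$

So the two expectations differ by at most $2\beta$. ∎

**Lemma 5 (Truncation).** For every $\mathcal K$, we have $\kappa(\mathcal P^{\mathcal K})\le\kappa(\mathcal P)+1$. Each hypothesis of Proposition 3 also passes from $\mathcal P$ to $\mathcal P^{\mathcal K}$.

*Proof.* Let $y$ be reachable in $\mathcal P^{\mathcal K}$. If $y$ contains the observation $\dagger$, its belief is a point mass. Otherwise $y$ is reachable in $\mathcal P$, and its belief in $\mathcal P^{\mathcal K}$ is supported in $\mathrm{supp}\,b(y)\cup\{\dagger\}$. The ordinary states in this support have their original emissions.

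Take a witness of size $m\ge2$ in this support. Discard one distribution so that none of the others charges $\dagger$. Condition $q$ on $\mathcal O$, which does not increase the remaining divergences. This leaves a witness of size $m-1$ for $\mathcal P$.

The same description of the supports shows that a deterministic filter is preserved. A decoder extends by mapping the observation $\dagger$ to the state $\dagger$. ∎

### D.2 Proofs of Theorem 4 and Corollary 1

**Proof of Theorem 4.** After changing $\epsilon$ by a constant factor, we may assume that $\epsilon$ and the rewards are specified by $C\log n$ bits each.

*Episodes.* Every non-final round adds a sample to an item that had fewer than $n_0$ samples. So there are at most $R_0$ rounds and at most $n_0+R_0n_1$ episodes. This is polynomial in $n$ and $\log(1/\delta)$.

*Accuracy of the model.* We can generate the interaction by drawing in advance an independent sequence of samples for each item, and using the next sample at each visit. By the standard $\ell_1$ concentration bound and a union bound, with probability at least $1-\delta/3$ every estimate is within $\alpha$ of its item. We work on this event.

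Redirecting mass to $\dagger$ does not increase $\ell_1$ distance. An episode involves $2H+1$ draws from the model. So under every policy, the trajectory laws of $\mathcal P^{\mathcal K}$ and $\widehat{\mathcal P}^{\mathcal K}$ are within $3H\alpha=\eta/4$. Their values therefore differ by at most $H\eta/4\le\epsilon/8$.

*Running time.* Lemma 4 gives $N_\eta(\widehat{\mathcal P}^{\mathcal K})\le N_{\eta/2}(\mathcal P^{\mathcal K})$. By Lemma 5 and Theorem 2, this is at most $\exp(C\kappa(\mathcal P)\log^8n)$. In the two special cases, use Proposition 3 in place of Theorem 2. By Theorem 3, outside an event of probability $\delta/3$, every planner call returns a $\xi$-optimal policy within the stated time.

*Optimality.* Let $e(\pi)$ be the probability that an episode of $\pi$ in $\mathcal P$ visits an item outside $\mathcal K$. Couple $\mathcal P$ and $\mathcal P^{\mathcal K}$ until the latter enters $\dagger$. Since $\dagger$ pays the maximum reward,

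$$v^{\mathcal P}(\pi)\le v^{\mathcal P^{\mathcal K}}(\pi)\le v^{\mathcal P}(\pi)+He(\pi).\tag{10}$$

Here a policy for $\mathcal P$ is extended arbitrarily to histories containing $\dagger$.

A policy with $e(\pi)>\epsilon/(2H)$ passes the test in step 2 with probability at most $\delta/(3R_0)$. So outside another event of probability $\delta/3$, the returned policy has $e(\pi)\le\epsilon/(2H)$. It is also $(\xi+\epsilon/4)$-optimal in $\mathcal P^{\mathcal K}$. Applying both sides of (10),

$$v^{\mathcal P}(\pi)\ge v^{\mathcal P^{\mathcal K}}(\pi)-\frac\epsilon2\ge\max_{\pi'}v^{\mathcal P^{\mathcal K}}(\pi')-\epsilon\ge\max_{\pi'}v^{\mathcal P}(\pi')-\epsilon.\qquad∎$$

**Proof of Corollary 1.** A planner can simulate a learner, so (a) implies (b). The instances in Theorem 1 have $n\le\mathrm{poly}(SO)$. So (b) gives $\kappa(W)/\log^C\kappa(W)\le\mathrm{polylog}(SO)$ whenever $\kappa(W)\ge C$. Since $\kappa(W)\le S$, this gives (c). Theorem 4 shows that (c) implies (a). Finally, (c) and (d) are equivalent by Proposition 1(3). ∎
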